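\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\M}{\mathtt{M}}
\newcommand{\R}{\mathtt{R}}
\newcommand{\MS}{\mathtt{MS}}
\newcommand{\WS}{\mathtt{WS}}
\newcommand{\SL}{\mathtt{SL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}

\title{The Price of Noise in Online Learning with Set-valued Feedback}
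\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Under set-valued feedback, the optimal expected number of mistakes $\M(T)$ on realizable streams can grow at essentially any sublinear rate. We determine how much larger the agnostic minimax regret $\R(T)$ can be. For every label space, set system and hypothesis class,
\[
\M(T)\;\le\;\R(T)\;\le\; C\sqrt{T}\,\Big(1+\sum_{n\le T}\M(n)\,n^{-3/2}\Big),
\]
where $C$ is universal. In particular, if $\M(T)=\Theta(T^\alpha)$ with $\alpha>1/2$, then $\R(T)=\Theta(T^\alpha)$, so arbitrary noise costs only a constant factor. The inequality is a special case of a bound that adapts to the loss of the best hypothesis. We show that this bound is optimal up to a universal constant for every realizable growth rate, horizon and noise level. It follows that a new combinatorial parameter, the Weighted Shattering dimension, determines every polynomial regret rate above $\sqrt T$, problem by problem. The Measure Shattering dimension cannot do so: two problems can share it at every scale and have polynomially different regret. The same example refutes an integral mistake bound of Raman, Subedi and Tewari.
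\end{abstract}

\section{Introduction}

In online learning with set-valued feedback \citep{raman2024}, a learner sees an instance $x_t$, predicts a label $\hat y_t$, and is then shown the set $S_t$ of all acceptable labels. It errs if $\hat y_t\notin S_t$. Any full-information problem with a $\{0,1\}$-valued loss has this form, with $S_t$ the set of predictions of loss zero.

When the sets are singletons, the quantitative theory is governed by one number, the Littlestone dimension $d$. If it is finite, the optimal number of mistakes in the realizable setting is $\Theta(d)$ and the minimax regret in the agnostic setting is $\Theta(\sqrt{dT})$. Otherwise both are linear. \citet{raman2024} discovered that general set systems behave differently, because a randomized learner can succeed where no finite deterministic mistake bound exists. They proved that realizable and agnostic learnability are still equivalent, and are characterized by the Measure Shattering dimension (MSdim). However, their upper and lower bounds on the regret can be polynomially far apart. For a problem on which the best learner makes $\Theta(T^{2/3})$ mistakes in the realizable setting, their regret bound is at best $T^{3/4}$. This leads to a question with no counterpart in multiclass classification.

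\begin{center}
\emph{If a problem can be learned at a given rate without noise,\\ at what rate can it be learned with noise?}
\end{center}

We answer this question up to universal constants. Our contributions are as follows.

\begin{itemize}
\item[(1)] We give a black-box reduction from agnostic to realizable learning with no logarithmic loss (Theorem~\ref{thm:upper}). It shows that, on every problem, polynomial rates above $\sqrt T$ are the same in the two settings.
\item[(2)] We prove that the reduction is optimal for every realizable growth rate, simultaneously for all horizons and all values of the best hypothesis's loss (Theorem~\ref{thm:lower}). We also find all possible pairs of realizable and agnostic exponents (Theorem~\ref{thm:pairs}).
\item[(3)] We define the Weighted Shattering dimension (WSdim). It determines the optimal number of mistakes within a factor of two (Theorem~\ref{thm:real}), and hence all polynomial regret rates above $\sqrt T$ (Corollary~\ref{cor:free}). No function of the MSdim has either property (Theorem~\ref{thm:sep}).
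\item[(4)] As applications, we obtain the minimax regret at every noise level for multilabel ranking and interval-valued prediction, and a new bound for multilabel classification.
\end{itemize}

To prove (1), we run realizable learners on random subsamples of the rounds on which the best hypothesis is correct, at geometrically increasing sampling rates. The difficulty is that the learner does not know these rounds, and guessing a subsample of size $n$ costs order $n$ bits. We lower this cost to roughly $\M(n)$, plus the costs of the coarser rates. The tool is a prior, built from the stream, that is reluctant to sample a round on which many coarser learners fail. This prior can be a poor guess only if one of those learners is often right where the best hypothesis is wrong. In that case the learner in question has negative regret, and its gain pays for the extra bits. The sampling rates are then combined by nested exponential weights with quadratic surrogate losses. To prove (2), we build a problem in which independent noise at all scales acts on the same rounds, so that the contributions of the scales add.

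\subsection{Related Works}

The first agnostic-to-realizable reduction in online learning is due to \citet{bps2009}, building on \citet{littlestone1988}. \citet{alon2021} removed its logarithmic factor for binary classes using fractional covers, and \citet{block2021} developed such covers for real-valued classes. For infinite label spaces, \citet{hanneke2023} introduced experts that need only be correct where the best hypothesis is correct. \citet{raman2024,raman2025} used these one-sided covers at a single scale, for set-valued feedback and for bounded losses respectively.

The closest work to ours is that of \citet{ashkezari2026}, who prove the optimal bound $O(\sqrt{dT})$ for multiclass classification by chaining one-sided fractional covers in the dual game. The observation that an expert with many extra correct predictions must outperform the best hypothesis is central there too. Their covers count the updates of a deterministic learner with a finite mistake bound. No such learner exists when $\M(T)$ is unbounded, and our stream-dependent prior takes the place of this count.

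Nested exponential weights go back to \citet{cbl2001}; see also \citet{cggg2017}. Quadratic surrogates are used as in \citet{metagrad2016}. Trees that are measured by something other than their depth appear in \citet{filmus2023}, who also give optimal noise-dependent bounds for binary classes, and in \citet{attias2023}. Related models with several correct answers and other forms of feedback are studied by \citet{pour2026} and \citet{shao2026}.

\section{Preliminaries}

\subsection{Notation}

A \emph{problem} consists of an instance space $\Xcal$, a measurable label space $\Ycal$, a family $\Scal(\Ycal)$ of measurable subsets of $\Ycal$, and a class $\Hcal\subseteq\Ycal^{\Xcal}$. We write $\Pi(\Ycal)$ for the probability measures on $\Ycal$, $S^c$ for $\Ycal\setminus S$, and $[n]$ for $\{1,\dots,n\}$. To exclude a trivial case, we assume that $h(x)\in S$ for some $h\in\Hcal$, $x\in\Xcal$ and $S\in\Scal(\Ycal)$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, while $O,\Omega,\Theta$ may hide constants that depend on the problem.

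\subsection{Online Learning}

A \emph{stream} is a finite sequence of examples $(x_t,S_t)\in\Xcal\times\Scal(\Ycal)$. A \emph{learner} maps the examples before round $t$, together with $x_t$, to a measure $\mu_t\in\Pi(\Ycal)$. Its \emph{loss} on round $t$ is its error probability $\mu_t(S_t^c)$. Its \emph{regret} on the stream is $\sum_t\mu_t(S_t^c)-L^\star$, where
\[
L^\star=\min_{h\in\Hcal}\sum_t\ind\{h(x_t)\notin S_t\}.
\]
The stream is \emph{realizable} if $L^\star=0$.

\begin{definition}[Minimax Rates]
For integers $0\le L\le T$, let $\R(T,L)$ be the infimum over learners of the supremum of the regret over streams of length $T$ with $L^\star\le L$. The optimal number of mistakes is $\M(T)=\R(T,0)$, and the minimax regret is $\R(T)=\R(T,T)$.
\end{definition}

Clearly $\M(T)\le\R(T,L)\le\R(T)$. A realizable stream stays realizable when an example is repeated, so $\M$ is nondecreasing. Restarting the learner shows that $\M(n+n')\le\M(n)+\M(n')$.

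We use two elementary facts. First, for $\nu,\rho>0$,
\begin{equation}\label{eq:geom}
\sum_{k\ge0}\min\{2^{-k}\nu,\,2^k\rho\}\le4\min\{\nu,\sqrt{\nu\rho}\},
\end{equation}
as one sees by splitting the sum at $2^k=\sqrt{\nu/\rho}$. Second, if $D$ is a sum of independent symmetric $\{-1,0,1\}$-valued variables and $\sigma^2=\E D^2\ge1$, then
\begin{equation}\label{eq:anti}
\E|D|\ge\sigma/2 .
\end{equation}
Indeed, $\E D^4\le\sigma^2+3\sigma^4\le4\sigma^4$, and $(\E D^2)^3\le(\E|D|)^2\,\E D^4$ by H\"older's inequality.

\section{Combinatorial Dimensions}

A \emph{tree} of depth $d$ consists of maps $\Tcal_t:\Pi(\Ycal)^{t-1}\to\Xcal$ and $f_t:\Pi(\Ycal)^t\to\Scal(\Ycal)$ for $t\in[d]$. A \emph{path} $\mu\in\Pi(\Ycal)^d$ determines examples $(x_t,S_t)=(\Tcal_t(\mu_{<t}),f_t(\mu_{\le t}))$ and losses $\mu_t(S_t^c)$.

\begin{definition}[Measure Shattering dimension \citep{raman2024}]
For $\gamma\in(0,1]$, $\MS_\gamma(\Hcal)$ is the supremum of the depths of trees in which, along every path, the examples are realizable and every loss is at least $\gamma$.
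\end{definition}

The MSdim does not distinguish an edge of loss $\gamma$ from an edge of loss $1$. The next definition does, and it lets the adversary stop early once it has collected enough loss.

\begin{definition}[Weighted Shattering dimension]
Let $\gamma\in(0,1]$ and $w\ge0$. A tree of depth $d$ is $(\gamma,w)$-shattered by $\Hcal$ if every path has an index $s\in\{0,\dots,d\}$ such that its first $s$ examples are realizable, its first $s$ losses are each at least $\gamma$, and these losses sum to at least $w$. The Weighted Shattering dimension $\WS_\gamma(\Hcal)$ is the supremum of the $w$ for which such a tree exists.
\end{definition}

By truncating or padding, a $(\gamma,w)$-shattered tree can be given any depth that is at least $\lceil w/\gamma\rceil$. Since losses are at most one, every path has $s\ge\lceil w\rceil$. Hence
\begin{equation}\label{eq:compare}
\gamma\,\MS_\gamma(\Hcal)\le\WS_\gamma(\Hcal)\le\MS_\gamma(\Hcal).
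\end{equation}
The two dimensions therefore agree on which problems are learnable.

\section{Realizable Setting}

\subsection{A Separation Between Problems with the Same Measure Shattering Dimension}

We begin by showing that the MSdim, even when it is known exactly at all scales, determines neither the realizable nor the agnostic rate.

\begin{theorem}[The MSdim Does Not Determine the Rate]\label{thm:sep}
For every $p>1$ there are two problems, both with $\MS_\gamma(\Hcal)=\lfloor(4\gamma)^{-p}\rfloor$ for all $\gamma\in(0,1]$, such that
\begin{itemize}
\item[(i)] in the first, $\M(T)$ and $\R(T)$ are $\Theta(T^{(p-1)/p})$;
\item[(ii)] in the second, $\M(T)$ and $\R(T)$ are $\Theta(T^{p/(p+1)})$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:sep}. In both problems the learner can hedge between two candidate labels at a small cost. In the first, every round reveals which candidate is right. In the second, the adversary can charge for hedging while revealing nothing, until the learner gives up and guesses.

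\medskip
\noindent\textbf{Remark.} The Randomized Realizable Learnability theorem of \citet{raman2024} asserts that $\M(T)\lesssim\inf_\gamma\{\gamma T+\int_\gamma^1\MS_\eta(\Hcal)\,d\eta\}$. The right side is $O(T^{(p-1)/p})$ for both problems above, so (ii) disproves this bound. The gap lies in their Measure Selection Procedure, which tests closeness with a supremum over sets and separation with an infimum. When it returns the finest scale by default, consecutive measures need not be close, although Case II(b) of the analysis assumes that they are. Their fixed-scale bound and their characterizations of learnability are unaffected.

\subsection{Randomized Learnability}

The WSdim gives a characterization that is valid for every problem and every horizon.

\begin{theorem}[Randomized Realizable Rates]\label{thm:real}
For every problem, every $T$ and every $\gamma\in(0,1]$,
\[
\min\{\gamma T,\WS_\gamma(\Hcal)\}\le\M(T)\le\gamma T+\WS_\gamma(\Hcal).
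\]
Consequently, $\M(T)$ lies between $\sup_\gamma\min\{\gamma T,\WS_\gamma(\Hcal)\}$ and twice this quantity.
\end{theorem}

The proof, in Appendix~\ref{app:real}, follows the pattern of the Standard Optimal Algorithm \citep{littlestone1988}, with the WSdim as the potential.

\section{Agnostic Setting}

For real $u>0$ let $m(u)=1+\M(\lceil u\rceil)$, and define
\[
\Psi(T,L)=m(T)+\sum_{k\ge0}\min\big\{2^{-k}L,\;2^k\,m(4^{-k}T)\big\}.
\]
This function depends on the problem only through its realizable rate. Our main theorem states that it bounds the regret.

\begin{theorem}[Agnostic-to-Realizable Reduction]\label{thm:upper}
There is a universal constant $C$ such that, for every problem and every $T$, one learner has regret at most $C\,\Psi(T,L^\star)$ on every stream of length at most $T$. In particular,
\begin{equation}\label{eq:main}
\M(T)\le\R(T)\lesssim\sqrt T\,\Big(1+\sum_{n=1}^T\frac{\M(n)}{n^{3/2}}\Big).
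\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The learner is explicit and is not told $L^\star$, but it is not computationally efficient. No minimax theorem or topological assumption is used.

\begin{corollary}[Noise Is Free Above $\sqrt T$]\label{cor:free}
The following hold for every problem.
\begin{itemize}
\item[(i)] For $\frac12<\alpha<1$, the statements $\R(T)=O(T^\alpha)$, $\M(T)=O(T^\alpha)$ and $\WS_\gamma(\Hcal)=O(\gamma^{-\alpha/(1-\alpha)})$ are equivalent.
\item[(ii)] Suppose $\M(1)>0$ and there are $c>0$ and $\alpha>\frac12$ with $\M(n)\le c\,(n/T)^\alpha\,\M(T)$ for all $n\le T$. Then
\[
\R(T)=\Theta(\M(T))=\Theta\Big(\sup_\gamma\min\{\gamma T,\WS_\gamma(\Hcal)\}\Big).
\]
\item[(iii)] If $\sum_n\M(n)\,n^{-3/2}<\infty$, then $\R(T)=O(\sqrt T)$.
\end{itemize}
\end{corollary}

\begin{proof}
For $\alpha>\frac12$ we have $\sum_{n\le T}n^{\alpha-3/2}=O(T^{\alpha-1/2})$. All comparisons between $\R$ and $\M$ now follow from \eqref{eq:main}; in (ii), the case $n=1$ of the hypothesis gives $\sqrt T=O(\M(T))$. The statements about the WSdim follow from Theorem~\ref{thm:real}. For (i), apply it with $\gamma$ a large constant multiple of $T^{\alpha-1}$.
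\end{proof}

\noindent\textbf{Remark.} The regret bound of \citet{raman2024} is $\inf_\gamma\{\MS_\gamma(\Hcal)+\gamma T+\sqrt{2\,\MS_\gamma(\Hcal)\,T\ln T}\}$. If $\M(T)=\Theta(T^\alpha)$ with $0<\alpha<1$, then Theorem~\ref{thm:real} and \eqref{eq:compare} give $\MS_\gamma(\Hcal)=\Omega(\gamma^{-\alpha/(1-\alpha)})$ as $\gamma\to0$. Their bound is then $\Omega(T^{1/(2-\alpha)})$. Since $1/(2-\alpha)>\max\{\alpha,\frac12\}$, Theorem~\ref{thm:upper} improves it by a power of $T$ on \emph{every} such problem.
\medskip

Our next result shows that $\Psi$ cannot be improved, whatever the realizable rate may be. Call $r:[1,\infty)\to[1,\infty)$ a \emph{growth rate} if $r(1)=1$, $r$ is nondecreasing, and $r(u)/u$ is nonincreasing with limit $0$.

\begin{theorem}[Optimality of the Reduction]\label{thm:lower}
For every growth rate $r$ there is a problem such that $\M(T)\asymp r(T)$ and $\R(T,L)\asymp\Psi(T,L)$ for all $T\ge1$ and $0\le L\le T$.
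\end{theorem}

The proof is in Appendix~\ref{app:lower}. For instance, $r(u)=\sqrt u$ gives a problem with $\M(T)=\Theta(\sqrt T)$ and $\R(T)=\Theta(\sqrt T\log T)$. Thus Corollary~\ref{cor:free}(ii) fails at $\alpha=\frac12$. Below this threshold, the realizable rate leaves the regret exponent completely free within the range allowed by \eqref{eq:main}.

\begin{theorem}[All Pairs of Exponents]\label{thm:pairs}
Let $\alpha,\beta\in[0,1]$. Some problem has $\M(T)=\Theta(T^\alpha)$ and $\R(T)=\Theta(T^\beta)$ if and only if $\alpha\le\beta\le\max\{\alpha,\frac12\}$.
\end{theorem}

The proof is in Appendix~\ref{app:pairs}. A problem-by-problem characterization of regret at or below $\sqrt T$ must therefore use information beyond $\M$. We do not give one here.

\section{Applications}

By \eqref{eq:geom} and Theorem~\ref{thm:upper}, if $\M(n)\le D$ for all $n$ and $D\ge1$, then
\begin{equation}\label{eq:small}
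\R(T,L)\lesssim D+\sqrt{DL}.
\end{equation}
We apply this to the three settings considered by \citet{raman2024}. Their Set Littlestone dimension $\SL(\Hcal)$ equals the optimal deterministic mistake bound, so $\M(n)\le\SL(\Hcal)$.

\subsection{Online Multilabel Ranking and Interval Learning}

A set system has Helly number $2$ if every subfamily with empty intersection contains two disjoint sets. \citet{raman2024} show that this holds for multilabel ranking with binary relevance scores and the $0$-$1$ ranking loss, and for closed subintervals of a bounded interval. For such systems, with $d=\SL(\Hcal)$, they prove that $\MS_{1/2}(\Hcal)=d$ and that $\R(kd)\ge d\sqrt{k/8}$ for odd $k$.

\begin{corollary}[Helly Number Two]
If $\Scal(\Ycal)$ has Helly number $2$ and $1\le d=\SL(\Hcal)\le T$, then $\R(T,L)\asymp d+\sqrt{dL}$ for all $0\le L\le T$.
\end{corollary}

\begin{proof}
The upper bound is \eqref{eq:small}. Theorem~\ref{thm:real} and \eqref{eq:compare} give $\R(T,L)\ge\M(T)\ge d/2$, which suffices if $L<d$. Otherwise let $k$ be the largest odd integer with $kd\le L$, so that $kd\ge L/3$. A stream of length $kd$ has $L^\star\le L$. If a learner has positive regret on it, then a best hypothesis is correct on some example. Repeating that example up to length $T$ preserves $L^\star$ and does not lower the regret. Hence $\R(T,L)\ge\R(kd)\ge\sqrt{dL/24}$.
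\end{proof}

\subsection{Online Multilabel Classification}

Let $\Ycal=\{0,1\}^K$ and let $\Scal(\Ycal)$ consist of the Hamming balls of radius $q\in[K-1]$. Here it matters that \eqref{eq:small} uses the randomized mistake bound. For $K=q+1$ the balls are the complements of single points, so the class of constant functions has $\SL(\Hcal)=2^{q+1}-1$, although its multiclass Littlestone dimension is one.

\begin{corollary}[Thresholded Hamming Loss]
If $\Hcal$ has multiclass Littlestone dimension $d\ge1$, then $\R(T,L)\lesssim D+\sqrt{DL}$ with $D=dq\ln(K+1)$.
\end{corollary}

\begin{proof}
Each ball has $N\le(K+1)^q$ points. We use the splitting technique of \citet{auer1999}. Keep weighted copies of the multiclass Standard Optimal Algorithm, which makes at most $d$ mistakes under single-label feedback \citep{daniely2011}. Start with one copy of weight one, and predict with a copy drawn in proportion to weight. Replace each copy whose prediction is outside $S_t$ by $N$ copies, one updated with $(x_t,y)$ for each $y\in S_t$, each with $1/(2N)$ times its weight. A round of loss $\ell_t$ multiplies the total weight by $1-\ell_t/2$. If $h$ realizes the stream, the copy that is always given $h(x_t)$ splits at most $d$ times. So $(2N)^{-d}\le\exp(-\frac12\sum_t\ell_t)$, which gives $\M(n)\le2d\ln(2N)$. Now apply \eqref{eq:small}.
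\end{proof}

\appendix

\section{Randomized Learnability in the Realizable Setting}

\subsection{Proof of Theorem \ref{thm:real}}\label{app:real}

\emph{Lower bound.} Take a $(\gamma,w)$-shattered tree with $w>0$ and follow the path formed by the learner's measures. Let $s$ be the index of this path. If $s\ge T$, the first $T$ examples are realizable and cost at least $\gamma T$. Otherwise the first $s$ examples cost at least $w$, and we repeat the last of them up to length $T$. Now take the supremum over $w$.

\emph{Upper bound.} Assume $\WS_\gamma(\Hcal)<\infty$. For nonempty $V\subseteq\Hcal$, write $W(V)=\WS_\gamma(V)$ and $V_{x,S}=\{h\in V:h(x)\in S\}$. The function $W$ is nonnegative and monotone under inclusion. We claim that for all $V$ and $x$ there is a measure $\mu$ with
\begin{equation}\label{eq:onestep}
\mu(S^c)\le\gamma+W(V)-W(V_{x,S})\qquad\text{whenever }V_{x,S}\ne\emptyset .
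\end{equation}
Otherwise every $\mu$ has a violating set $S_\mu$, and then $\mu(S_\mu^c)>\gamma$. Form a tree with root $x$ and label edge $\mu$ by $S_\mu$. Below this edge attach a tree of depth $\lceil W(V)/\gamma\rceil$ that is $(\gamma,\max\{0,W(V_{x,S_\mu})-\gamma/2\})$-shattered by $V_{x,S_\mu}$. The result is $(\gamma,W(V)+\gamma/2)$-shattered by $V$, a contradiction.

The learner keeps the set $V$ of consistent hypotheses and plays a measure satisfying \eqref{eq:onestep}. On a realizable stream the bounds telescope to at most $\gamma T+W(\Hcal)$.

Finally, let $D=\sup_\gamma\min\{\gamma T,\WS_\gamma(\Hcal)\}$. If $D=T$ there is nothing more to prove. Otherwise every $\gamma\in(D/T,1]$ has $\WS_\gamma(\Hcal)\le D$, and letting $\gamma\downarrow D/T$ gives $\M(T)\le2D$. \qed

\subsection{Proof of Theorem \ref{thm:sep}}\label{app:sep}

We first describe a way to build problems, which is used again in Appendix~\ref{app:pairs}. Let $\Xcal$ be countable. Choose a set of \emph{types}, either $\{a,b\}$ or $\{a,b,ab\}$. For each $x$, choose finitely many \emph{loss vectors} $v$, with one entry $v_\tau\in[0,1]$ for each type $\tau$. Let $\Ycal_x$ consist of two labels $a_x,b_x$ and one circle of circumference one for each loss vector. Let $\Ycal$ be the disjoint union of the $\Ycal_x$, with its Borel sets.

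A feedback set of type $\tau$ at $x$ is a subset of $\Ycal_x$. Of the labels $a_x,b_x$, it contains those named by $\tau$. From the circle of $v$ it omits exactly one half-open arc of length $v_\tau$, placed anywhere. All hypotheses satisfy $h(x)\in\{a_x,b_x\}$. This construction has three properties.
\begin{itemize}
\item The uniform measure on the circle of $v$ has loss $v_\tau$ on every set of type $\tau$ at $x$. We call this \emph{playing $v$}.
\item If the arcs are placed uniformly at random, every label on that circle has expected loss $v_\tau$.
\item A round whose feedback set belongs to a different instance costs every hypothesis $1$. Such rounds do not occur in realizable streams, and a learner can ignore them without increasing its regret.
\end{itemize}

Now take $\Xcal=\mathbb N$, $\Hcal=\prod_x\{a_x,b_x\}$ and $\gamma_x=x^{-1/p}/4$. Problem $P_1$ has types $a,b$ and loss vectors $(0,2\gamma_x)$ and $(2\gamma_x,0)$. Problem $P_2$ has types $a,b,ab$ and the single loss vector $(\gamma_x,\gamma_x,\gamma_x)$.

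\emph{The dimension.} Let $d=|\{x:\gamma_x\ge\gamma\}|=\lfloor(4\gamma)^{-p}\rfloor$. In either problem, a uniformly random type in $\{a,b\}$ with random arcs gives every label expected loss at least $\gamma_x$. So against any measure, some set of type $a$ or $b$ at $x$ costs at least $\gamma_x$. Visiting $x=1,\dots,d$ shows that $\MS_\gamma(\Hcal)\ge d$. Visiting $x=1,\dots,T$ shows that $\M(T)\ge\sum_{x\le T}\gamma_x$.

Conversely, at $x>d$ the learner can secure loss $\gamma_x<\gamma$ by mixing the circles equally. At $x\le d$ it can predict $a_x$ until this fails, and $b_x$ afterwards. On a realizable stream this learner has at most $d$ rounds of loss at least $\gamma$. Following its path in a tree gives $\MS_\gamma(\Hcal)\le d$.

\emph{Problem $P_1$.} At each $x$, play the vector with loss zero on the type last seen at $x$, and either vector on the first visit. The first visit costs at most $2\gamma_x$, and each change of type costs $2\gamma_x\le\frac12$. The number of changes at $x$ is at most twice the number of occurrences of the rarer type, and that number of occurrences is the loss of the best hypothesis at $x$. Therefore
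\begin{equation}\label{eq:P1}
\sum_{x\le T}\gamma_x\le\M(T)\le\R(T)\le2\sum_{x\le T}\gamma_x .
\end{equation}
This proves (i). The learner used here is modeled on the constant-regret example of \citet{raman2024}.

\emph{Problem $P_2$.} Fix an integer $n\ge1$ and start at $x=1$. If the learner puts mass at least $\frac12$ on the circle at $x$, some set of type $ab$ costs at least $\gamma_x/2$. Reveal it and stay at $x$. Otherwise reveal a set that omits the likelier of $a_x$ and $b_x$, which costs at least $\frac14$, and move to $x+1$. After leaving $x=n$, repeat the last example. The stream is realizable, so
\[
\M(T)\ge\min\{\gamma_nT/2,\;n/4\}.
\]
The choice $n=\lceil T^{p/(p+1)}\rceil$ gives $\M(T)=\Omega(T^{p/(p+1)})$. Theorem~\ref{thm:real} and \eqref{eq:compare}, with $\gamma=T^{-1/(p+1)}$, give the matching upper bound. Since $p/(p+1)>\frac12$, Corollary~\ref{cor:free} gives the same rate for $\R$. \qed

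\section{Agnostic Learnability}

\subsection{Agnostic Upper Bound}\label{app:upper}

We prove Theorem~\ref{thm:upper}. The first step makes a realizable learner work on streams of any length.

\begin{lemma}[Conservative Learner]\label{lem:cons}
Let $u>0$ and $\gamma=m(u)/u$. There is a learner whose losses $\ell_t$ satisfy $\sum_t\ell_t\ind\{\ell_t\ge\gamma\}\le m(u)$ on every realizable stream.
\end{lemma}

\begin{proof}
Let $n=\lceil u\rceil$. Since $\M(n)<m(u)$, some learner $\Acal$ has total loss below $m(u)$ on all realizable streams of length $n$, and hence on all shorter ones. Predict as $\Acal$ does on a stored history, and store an example only if its loss is at least $\gamma$. The stored examples form a realizable stream on which $\Acal$ incurs exactly the losses in the sum. Fewer than $n$ examples are stored, since the first $n$ would cost at least $\gamma n\ge m(u)$. So their total loss is below $m(u)$.
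\end{proof}

\subsubsection{The Learner}

Until Appendix~\ref{app:finish}, the learner is given an integer $L\le T$ with $L^\star\le L$. For $k\ge0$ put
\[
m_k=m(4^{-k}T),\qquad\gamma_k=\frac{4^km_k}{T},\qquad\lambda_k=2^{-k-4},\qquad E_k=\frac{m_k}{\lambda_k^2}.
\]
Let $N$ be the least $k\ge0$ with $4^km_k\ge L$. Level $0$ is the finest level and level $N$ is the coarsest. Write $s_k=\sum_{j=k}^Nm_j$. Since $m_k$ is nonincreasing in $k$,
\begin{equation}\label{eq:scales}
\gamma_kT\le E_k,\qquad L\le E_N,\qquad E_j\le4^{j-k}E_k\quad(j\ge k).
\end{equation}
For $k<N$, the number $2^km_k$ is the $k$th term of the series in $\Psi(T,L)$. Also, $2^Nm_N\le2\cdot2^{N-1}m_{N-1}$ if $N\ge1$, and $m_0=m(T)$. Hence
\begin{equation}\label{eq:sum}
\sum_{k=0}^N\frac{s_k}{\lambda_k}\le32\sum_{j=0}^N2^jm_j\le96\,\Psi(T,L).
\end{equation}

\paragraph{Experts.} Let $\Ccal_j$ be the learner of Lemma~\ref{lem:cons} for $u=4^{-j}T$, whose threshold is $\gamma_j$. For a set of rounds $I$, \emph{expert $(I,j)$} predicts on round $t$ as $\Ccal_j$ does on $x_t$ after seeing the examples indexed by $I\cap[t-1]$. Let $e^{I,j}_t$ be its loss. We say that it \emph{misses} round $t$ if $e^{I,j}_t>\frac12+\gamma_j$.

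\paragraph{Priors.} For each level $k\le N$, generate a random set $I$ one round at a time. Once $S_t$ is revealed, let $Z_t$ be the number of $j\in\{k,\dots,N\}$ for which expert $(I,j)$ misses round $t$. Include $t$ in $I$ with probability
\[
q_t=\lambda_k^2\,8^{-Z_t}.
\]
This is well defined, since $Z_t$ depends on $I$ only through $I\cap[t-1]$. Let $\pi_k^t$ be the law of $I\cap[t]$. It is determined by the first $t$ examples.

\paragraph{Aggregation.} A \emph{reference} is a sequence $a$ in $[0,1]$ whose entry $a_t$ is revealed after round $t$. By induction on $k$, we define a learner $\Bcal_k[a]$ for each reference $a$. It aggregates a pool of learners indexed by pairs $(I,c)$.
\begin{itemize}
\item For $c\in\{k,\dots,N\}$, member $(I,c)$ is expert $(I,c)$.
\item If $k\ge1$, there is one more value $c={\downarrow}$, and member $(I,\downarrow)$ is the learner $\Bcal_{k-1}[e^{I,k}]$.
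\end{itemize}
Let $b_t^{I,c}$ be the loss of member $(I,c)$. Its predictions and losses up to round $t$ depend on $I$ only through $I\cap[t-1]$. Define the surrogate loss
\[
\varphi_t(z)=z+\lambda_k(z-a_t)^2 .
\]
On round $t$, the learner $\Bcal_k[a]$ plays the mixture of the measures of the members $(I,c)$ with $I\subseteq[t-1]$, using weights proportional to
\[
\pi_k^{t-1}(I)\,\exp\Big(-\lambda_k\sum_{i<t}\varphi_i(b_i^{I,c})\Big).
\]
The final learner is $\Bcal_N[0]$, whose reference is identically zero.

\subsubsection{The Cost of Guessing a Subsample}

Fix a stream of length $\tau\le T$ with $L^\star\le L$, and a best hypothesis $h^\star$. Let $\varepsilon_t=\ind\{h^\star(x_t)\notin S_t\}$ and $G=\{t:\varepsilon_t=0\}$. All sums and norms range over $t\in[\tau]$, and we write $\pi_k=\pi_k^\tau$.

Let $\rho_k$ be the law of the subset of $G$ that contains each element independently with probability $\lambda_k^2$. It is used only in the analysis. For $k\le j\le N$ define
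\[
u_{k,j}=\E_{I\sim\rho_k}\sum_{t\in G}e_t^{I,j},\qquad v_{k,j}=\E_{I\sim\rho_k}\sum_{t\notin G}\big(1-e_t^{I,j}\big).
\]
These measure what the expert loses and gains relative to $h^\star$:
\begin{equation}\label{eq:uv}
\E_{I\sim\rho_k}\sum_te_t^{I,j}=L^\star+u_{k,j}-v_{k,j},\qquad\E_{I\sim\rho_k}\|e^{I,j}-\varepsilon\|_1=u_{k,j}+v_{k,j}.
\end{equation}
Call $(k,j)$ \emph{lucky} if $v_{k,j}>4E_j$. Let $V_k$ be the largest $v_{k,j}$ among the lucky pairs at level $k$, with $V_k=0$ if there are none. Thus $v_{k,j}\le4E_j+V_k$ for all $j$.

\begin{lemma}[Subsampling]\label{lem:kl}
For all $k\le j\le N$,
\[
u_{k,j}\le2E_j\qquad\text{and}\qquad\KL(\rho_k\|\pi_k)\le46\,s_k+5\lambda_k^2V_k .
\]
\end{lemma}

\begin{proof}
Let $I\sim\rho_k$. The examples indexed by $I$ are realizable, so Lemma~\ref{lem:cons} gives
\begin{equation}\label{eq:onI}
\sum_{t\in I}e_t^{I,j}\ind\{e_t^{I,j}\ge\gamma_j\}\le m_j .
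\end{equation}
For $t\in G$, the event $t\in I$ has probability $\lambda_k^2$ and is independent of $e_t^{I,j}$. Taking expectations in \eqref{eq:onI} and adding the losses below $\gamma_j$, we get $u_{k,j}\le\gamma_jT+m_j/\lambda_k^2\le2E_j$.

For the second claim, write
\[
\ln\frac{\rho_k(I)}{\pi_k(I)}=\sum_{t\in I}Z_t\ln8+\sum_{t\in G\setminus I}\ln\frac{1-\lambda_k^2}{1-q_t}+\sum_{t\notin G}\ln\frac1{1-q_t}.
\]
By \eqref{eq:onI}, expert $(I,j)$ misses at most $2m_j$ rounds of $I$. So the first sum is at most $2s_k\ln8\le5s_k$. The second sum is nonpositive, because $q_t\le\lambda_k^2$. The third is at most $2\lambda_k^2\sum_{t\notin G}8^{-Z_t}$, because $q_t\le\frac12$.

If $j\ge k$ is the least index whose expert does not miss round $t$, then $Z_t\ge j-k$ and $2(1-e_t^{I,j}+\gamma_j)\ge1$. If there is no such $j\le N$, then $Z_t=N-k+1$. In both cases,
\[
8^{-Z_t}\le8^{-(N-k+1)}+2\sum_{j=k}^N8^{-(j-k)}\big(1-e_t^{I,j}+\gamma_j\big).
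\]
Sum over the at most $L$ rounds outside $G$, take expectations, and use \eqref{eq:scales}:
\begin{align*}
\E\sum_{t\notin G}8^{-Z_t}&\le8^{-(N-k+1)}E_N+2\sum_{j=k}^N8^{-(j-k)}(5E_j+V_k)\\
&\le\tfrac18E_k+20E_k+\tfrac{16}7V_k .
\end{align*}
As $\lambda_k^2E_k=m_k\le s_k$, the third sum has expectation at most $41s_k+5\lambda_k^2V_k$.
\end{proof}

\subsubsection{Chaining}

Let $b_t$ be the losses of $\Bcal_k[a]$, and let $F_k(a)=\sum_t\big(b_t+\lambda_k(b_t-a_t)^2\big)$. The total loss of the final learner is at most $F_N(0)$. Put
\[
\Delta_k=47s_k/\lambda_k+5\lambda_kV_k .
\]

\begin{lemma}[Stopping and Descending]\label{lem:agg}
For every reference $a$, with $I\sim\rho_k$,
\begin{align}
F_k(a)&\le\E\Big[\sum_te_t^{I,j}+\lambda_k\|e^{I,j}-a\|_1\Big]+\Delta_k&&(k\le j\le N),\label{eq:stop}\\
F_k(a)&\le\E\Big[F_{k-1}(e^{I,k})+2\lambda_k\|e^{I,k}-a\|_1\Big]+\Delta_k&&(k\ge1).\label{eq:descend}
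\end{align}
\end{lemma}

\begin{proof}
Write $\lambda=\lambda_k\le\frac1{16}$. On $[0,1]$ we have $\lambda(\varphi_t')^2\le\lambda(1+2\lambda)^2\le2\lambda=\varphi_t''$. Hence $e^{-\lambda\varphi_t}$ is concave.

Let $\pi$ be the product of $\pi_k$ and the uniform law on the values of $c$. The marginal of $I\cap[t-1]$ under $\pi_k$ is $\pi_k^{t-1}$. So $b_t$ is the mean of $b_t^{I,c}$ under weights proportional to $\pi(I,c)\exp(-\lambda\sum_{i<t}\varphi_i(b_i^{I,c}))$, where now $I\subseteq[\tau]$. Apply Jensen's inequality on each round and multiply. The normalizing constants telescope, which gives
\[
e^{-\lambda F_k(a)}\ge\E_{(I,c)\sim\pi}\exp\Big(-\lambda\sum_t\varphi_t(b_t^{I,c})\Big).
\]
Keep only one of the at most $N-k+2$ values of $c$, change measure from $\pi_k$ to $\rho_k$, and apply Jensen's inequality to the logarithm:
\[
F_k(a)\le\E_{I\sim\rho_k}\sum_t\varphi_t(b_t^{I,c})+\frac{\KL(\rho_k\|\pi_k)+\ln(N-k+2)}{\lambda}.
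\]
Every $m_j$ is at least one, so $\ln(N-k+2)\le N-k+1\le s_k$. By Lemma~\ref{lem:kl}, the last term is at most $\Delta_k$.

Taking $c=j$ and using $z^2\le|z|$ on $[-1,1]$ gives \eqref{eq:stop}. For \eqref{eq:descend}, take $c={\downarrow}$. Since $\lambda_{k-1}=2\lambda_k$, for $z\in[0,1]$ we have
\[
\varphi_t(z)\le z+\lambda_{k-1}(z-e_t^{I,k})^2+2\lambda_k|e_t^{I,k}-a_t| .
\]
With $z=b_t^{I,\downarrow}$, the first two terms sum over $t$ to $F_{k-1}(e^{I,k})$.
\end{proof}

\begin{lemma}[Known Noise Level]\label{lem:known}
On every stream of length at most $T$ with $L^\star\le L$, the regret of $\Bcal_N[0]$ is at most $C_0\Psi(T,L)$, where $C_0=109\cdot96$.
\end{lemma}

\begin{proof}
We descend from level $N$ until we meet a lucky pair. Let $\kappa$ be the largest $k$ with $V_k>0$, or $\kappa=0$ if there is none. Draw $I_k\sim\rho_k$ independently. Set $a^N=0$, and $a^k=e^{I_{k+1},k+1}$ for $k<N$. Then
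\begin{equation}\label{eq:ref}
\E\|a^k-\varepsilon\|_1\le24E_k\qquad(\kappa\le k\le N).
\end{equation}
For $k=N$, the left side is $L^\star\le E_N$. For $\kappa\le k<N$, the pair $(k+1,k+1)$ is not lucky, so \eqref{eq:uv} and Lemma~\ref{lem:kl} bound the left side by $6E_{k+1}\le24E_k$.

If $k>\kappa$, then $V_k=0$ and likewise $\E\|e^{I_k,k}-\varepsilon\|_1\le6E_k$. Note that $\lambda_kE_k=m_k/\lambda_k\le s_k/\lambda_k$. By \eqref{eq:descend}, \eqref{eq:ref} and the triangle inequality,
\begin{equation}\label{eq:step}
\E F_k(a^k)\le\E F_{k-1}(a^{k-1})+60\lambda_kE_k+\frac{47s_k}{\lambda_k}\le\E F_{k-1}(a^{k-1})+\frac{107s_k}{\lambda_k}.
\end{equation}
At level $\kappa$ we use \eqref{eq:stop}, in one of two ways.

\textbf{Case I: $V=V_\kappa>0$.} Choose a lucky pair $(\kappa,j)$ with $v_{\kappa,j}=V$. Then $u_{\kappa,j}\le2E_j\le V/2$. By \eqref{eq:uv} and \eqref{eq:ref},
\[
\E F_\kappa(a^\kappa)\le L^\star-\frac V2+\lambda_\kappa\Big(\frac{3V}2+24E_\kappa\Big)+\frac{47s_\kappa}{\lambda_\kappa}+5\lambda_\kappa V\le L^\star+\frac{71s_\kappa}{\lambda_\kappa}.
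\]
The last step holds because the coefficient of $V$ is $-\frac12+\frac{13}2\lambda_\kappa<0$.

\textbf{Case II: no pair is lucky.} Then $\kappa=0$, and we choose $j=0$. Since $E_0=16m_0/\lambda_0$,
\[
\E F_0(a^0)\le L^\star+2E_0+30\lambda_0E_0+\frac{47s_0}{\lambda_0}\le L^\star+\frac{109s_0}{\lambda_0}.
\]

In either case, adding \eqref{eq:step} over $\kappa<k\le N$ gives $F_N(0)\le L^\star+109\sum_{k=0}^Ns_k/\lambda_k$. The lemma follows from \eqref{eq:sum}.
\end{proof}

\subsubsection{Completing the Proof of Theorem \ref{thm:upper}}\label{app:finish}

We remove the knowledge of $L$ by doubling the bound. For $i\ge0$, let $L_i$ be the largest integer in $[0,T]$ with $\Psi(T,L_i)\le2^i\Psi(T,0)$. In epoch $i$, run a fresh copy of the learner above with parameters $T$ and $L_i$. End the epoch after the first round at which every hypothesis has made more than $L_i$ errors within the epoch.

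On that last round the learner loses at most one, while the loss of the best hypothesis for the epoch rises by one. So Lemma~\ref{lem:known} bounds the regret within epoch $i$ by $C_02^i\Psi(T,0)$. The best losses of the epochs sum to at most $L^\star$, so the overall regret is at most the sum of these bounds. If epoch $i\ge1$ is reached, then $L^\star>L_{i-1}$, and therefore $\Psi(T,L^\star)>2^{i-1}\Psi(T,0)$. The regret is thus at most $4C_0\Psi(T,L^\star)$.

It remains to derive \eqref{eq:main} by bounding $\Psi(T,T)$. The terms with $4^k>T$ sum to at most $2\sqrt T$. For each other $k$, put $u=4^{-k}T\ge1$. The $k$th term is at most
\[
2^km(u)=\sqrt T\,\big(1+\M(\lceil u\rceil)\big)/\sqrt u,
\]
and for $k=0$ this expression also equals the extra summand $m(T)$. The numbers $1/\sqrt u$ sum to at most $2$. The interval $(u/4,u]$ contains at least $u/2$ integers $n$, and each satisfies $\M(\lceil u\rceil)\le\M(4n)\le4\M(n)$. Hence
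\[
\frac{\M(\lceil u\rceil)}{\sqrt u}\le8\sum_{u/4<n\le u}\frac{\M(n)}{n^{3/2}} .
\]
These intervals are disjoint for different $k$, so summing gives \eqref{eq:main}. \qed

\subsection{Agnostic Lower Bound}\label{app:lower}

We prove Theorem~\ref{thm:lower}.

\paragraph{Scales.} We discretize $r$ in the way that is standard for quasi-concave functions \citep{bk1991}. Put $n_0=1$, and write $r_j=r(n_j)$ and $g_j=r_j/n_j$. Let $n_{j+1}$ be the least real $u$ with both $r(u)\ge4r_j$ and $r(u)/u\le g_j/4$. If there is none, the sequence ends, and then $r<4r_j$ everywhere because $r(u)/u\to0$. We claim that for all $u\ge1$,
\begin{equation}\label{eq:disc}
\tfrac14r(u)\le\max_j\min\{g_ju,r_j\}\le\sum_j\min\{g_ju,r_j\}\le\tfrac83r(u).
\end{equation}
Let $j$ be the largest index with $n_j\le u$, and suppose first that $n_{j+1}$ exists. A growth rate is continuous, so $r_{j+1}=4r_j$ or $g_{j+1}=g_j/4$. In the first case $r(u)\le4r_j$, and in the second $r(u)\le g_ju=4g_{j+1}u$. This gives the left inequality. By geometric growth and decay, the sum is at most $\frac43(r_j+g_{j+1}u)\le\frac83r(u)$. If $j$ is the last index, then $r(u)<4r_j$ and the sum is at most $\frac43r_j$.

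\paragraph{The problem.} Let $K_j=\lceil4/g_j\rceil$ and $d_j=\lceil r_j\rceil$. Since $g_j\le4^{-j}$,
\[
g_j/5\le1/K_j\le g_j/4,\qquad\sum_j1/K_j\le1/3,\qquad r_j\le d_j\le2r_j .
\]
Take $\Xcal=\prod_j[d_j]$ and $\Ycal=\prod_j[K_j]$, with the product $\sigma$-algebra. A feedback set \emph{forbids} one value in each of finitely many coordinates, possibly none, and consists of the labels that use no forbidden value. The class $\Hcal$ consists of all maps $h(x)=(h_j(x_j))_j$ with $h_j:[d_j]\to\{1,2\}$.

\paragraph{The realizable rate.} Fix a horizon $n$. In coordinate $j$, predicting uniformly hits a forbidden value at most $n/K_j$ times in expectation. Alternatively, the learner can predict $1$ until $1$ has been forbidden at the current value of $x_j$, and $2$ afterwards. On a realizable stream this hits a forbidden value at most $d_j$ times. Choose the better option in each coordinate. A union bound and \eqref{eq:disc} give
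\[
\M(n)\le\sum_j\min\{n/K_j,d_j\}\le6\,r(n).
\]

For the converse, the adversary uses a single coordinate $j$ and starts at $x_j=1$. If the learner's $j$th marginal gives $\{1,2\}$ mass at least $\frac12$, it forbids the likelier of these two values and increments $x_j$. Otherwise it forbids the likeliest value in $\{3,\dots,K_j\}$. These moves cost at least $\frac14$ and $1/(2K_j)$ respectively. Once the $d_j$ instances are used up, it forbids nothing. The stream is realizable, so
\[
\M(n)\ge\max_j\min\{n/(2K_j),\,d_j/4\}\ge r(n)/40 .
\]

\paragraph{The size of $\Psi$.} Theorem~\ref{thm:upper} gives $\R(T,L)\lesssim\Psi(T,L)$, so only the reverse inequality is needed. We already know that
\begin{equation}\label{eq:base}
\R(T,L)\ge\M(T)\ge r(T)/40\ge1/40 .
\end{equation}
This settles the case $L=0$, so let $L\ge1$. Extend $r$ by $r(u)=1$ for $u<1$. Then $m(u)\lesssim r(u)$ for all $u>0$.

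Put $\nu_j=\min\{L,g_jT\}$. Let $J$ consist of all $j$ with $g_jT\le L$, together with the largest $j$ with $g_jT>L$ if there is one. Then $\sum_{j\in J}\nu_j\le3L$. For every $k$,
\[
\min\{2^{-k}L,\,2^kr(4^{-k}T)\}\le4\max_j\min\{2^{-k}\nu_j,\,2^kr_j\}.
\]
This follows from \eqref{eq:disc} if $4^k\le T$, and from $\nu_0=L$ and $r_0=1$ otherwise. The maximum may be restricted to $J$, because all $j$ with $g_jT>L$ have $\nu_j=L$ and $r_j$ is increasing. By \eqref{eq:geom},
\[
\Psi(T,L)\lesssim r(T)+\sum_{j\in J}\min\{\nu_j,\sqrt{\nu_jr_j}\}.
\]
The indices with $\nu_j<40r_j$ contribute at most $40\sum_j\min\{g_jT,r_j\}\lesssim r(T)$. Let $J'$ be the finite set of the remaining indices in $J$. Then
\begin{equation}\label{eq:psi}
\Psi(T,L)\lesssim r(T)+\sum_{j\in J'}\sqrt{\nu_jr_j}.
\end{equation}

\paragraph{A random stream.} For $j\in J'$ let $\ell_j=\lfloor\nu_j/(4g_jd_j)\rfloor$. The argument of the floor is at least one, so $\ell_j\ge\nu_j/(16g_jr_j)$. Coordinate $j$ is \emph{active} on the first $T_j=d_j\ell_j\le T$ rounds. These rounds are cut into $d_j$ blocks of length $\ell_j$, and the $j$th coordinate of the instance is the number of the current block. On each round, every active coordinate independently forbids a uniform value in $[K_j]$. Inactive coordinates forbid nothing and have instance coordinate $1$. Thus every learner is correct on round $t$ with probability $\prod_j(1-1/K_j)$, where the product is over the active coordinates.

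Define a random hypothesis $h$ as follows. On each block of coordinate $j$, let $h_j$ be whichever of $1$ and $2$ is forbidden less often in that block, with ties going to $1$. The difference of the two counts has variance
\[
\sigma_j^2=2\ell_j/K_j\ge\nu_j/(40r_j)\ge1 .
\]
By \eqref{eq:anti}, the smaller count has mean at most $\ell_j/K_j-\sigma_j/4$. The rounds within a block are exchangeable. So on each active round, the value of $h_j$ is forbidden with probability $1/K_j-\delta_j$, where
\[
T_j\delta_j\ge d_j\sigma_j/4\ge\sqrt{\nu_jr_j}/26 .
\]
These events are independent across coordinates, because $h_j$ depends only on the draws in coordinate $j$. The expected advantage of $h$ over the learner on round $t$ is therefore
\[
\prod_j\Big(1-\frac1{K_j}+\delta_j\Big)-\prod_j\Big(1-\frac1{K_j}\Big)\ge\frac23\sum_j\delta_j,
\]
with $j$ ranging over the active coordinates. The total expected advantage is at least $\frac1{39}\sum_{j\in J'}\sqrt{\nu_jr_j}$.

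\paragraph{Enforcing the noise level.} Call a round \emph{noisy} if some coordinate forbids $1$ or $2$. Hypotheses err only on noisy rounds. The number $Q$ of noisy rounds is a sum of independent indicators, and
\[
\operatorname{Var}Q\le\E Q\le\sum_{j\in J'}2T_j/K_j\le\sum_{j\in J'}\nu_j/8\le L/2 .
\]
Replace every feedback set after the $L$th noisy round by $\Ycal$. Now $L^\star\le L$ always holds, and the loss of $h$ has not increased.

Whether round $t$ is replaced depends only on earlier rounds. Moreover, the learner's error probability on an unreplaced round is at most the probability that the round is noisy. So the replacement lowers the learner's expected loss by at most
\[
\E(Q-L)_+\le\frac{\operatorname{Var}Q}{4(L-\E Q)}\le\frac14,
\]
where we used $(z-c)_+\le z^2/(4c)$ for $c>0$. It follows that
\[
\R(T,L)\ge\frac1{39}\sum_{j\in J'}\sqrt{\nu_jr_j}-\frac14 .
\]
Together with \eqref{eq:base} and \eqref{eq:psi}, this gives $\R(T,L)\gtrsim\Psi(T,L)$. \qed

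\subsection{Proof of Theorem \ref{thm:pairs}}\label{app:pairs}

Necessity follows from \eqref{eq:main}. For sufficiency we use the construction of Appendix~\ref{app:sep}.

\emph{The case $\beta=\alpha$.} The proof of \eqref{eq:P1} applies to any nonincreasing sequence $\gamma_x\in[0,\frac14]$. For $\alpha>0$, take $P_1$ with $\gamma_x=x^{\alpha-1}/4$. For $\alpha=0$, take $\gamma_x=4^{-x}$. In both cases $\M$ and $\R$ are $\Theta(T^\alpha)$.

\emph{A problem with $\M\le1$ and $\R(T)=\Theta(T^\beta)$, for $0<\beta\le\frac12$.} Let $q=1/\beta-2\ge0$. Problem $P_3$ has $\Xcal=\mathbb N$, types $a,b,ab$, and only the two hypotheses $x\mapsto a_x$ and $x\mapsto b_x$. Hence $\M\le1$. With $\eta_x=(8x)^{-\beta}$, its loss vectors at $x$ are
\[
(0,\,1-\eta_x,\,0),\qquad(1-\eta_x,\,0,\,0),\qquad(0,\,0,\,\eta_x^q).
\]

For the upper bound, run exponential weights with rate $\lambda=T^{-\beta}$ on the two hypotheses, and let $\bar\ell_t$ be their weighted average loss. Round $t$ multiplies the total weight by
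\[
1-(1-e^{-\lambda})\bar\ell_t\le\exp\big(-\lambda(1-\lambda)\bar\ell_t\big).
\]
Hence $(1-\lambda)\sum_t\bar\ell_t\le L^\star+(\ln2)/\lambda$. If $\eta_{x_t}\ge\lambda$, play the first two vectors according to the weights. Otherwise play the third vector with probability $\lambda$, and follow the weighted hypotheses with the remaining probability. In either case the loss is at most $(1-\lambda)\bar\ell_t+\lambda^{1+q}$. On streams of length at most $T$, the regret is therefore at most $(\ln2)/\lambda+\lambda^{1+q}T\le2T^\beta$.

For the lower bound, always present the instance $x=T$. Write $\eta=\eta_T$ and $\theta=\eta^q/2$. Draw the types $a,b,ab$ independently with probabilities $\theta/2,\theta/2,1-\theta$, and place the arcs at random. Every label has expected loss at least $(1-\eta)\theta/2$ per round. Let $\sigma^2=\theta T=1/(16\eta^2)$, which is at least one for large $T$. By \eqref{eq:anti}, the better hypothesis has expected loss at most $\sigma^2/2-\sigma/4$. The expected regret is thus at least
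\[
\sigma/4-\eta\sigma^2/2=\sigma/8=\Omega(T^\beta).
\]

\emph{The case $\alpha<\beta\le\frac12$.} Place $P_1$ with exponent $\alpha$ and $P_3$ with exponent $\beta$ on disjoint instances and labels, and take the product of the two classes. The adversary may stay within either part, so $\M$ and $\R$ are at least their values on each part. The learner may treat the parts separately, and the upper bounds above hold on all streams of length at most $T$, so they add. Hence $\M(T)=\Theta(T^\alpha)$ and $\R(T)=\Theta(T^\beta)$. \qed

\end{document}
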